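# Minimax estimation of evolutionary spectra with jumps along intersecting curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the evolutionary spectrum of a locally stationary time series of length $T$ when this spectrum is only *piecewise* smooth. The pieces have Hölder smoothness $\sigma\ge1$. They are separated by finitely many unknown break times and unknown curves. The curves are Lipschitz graphs over time of Hölder smoothness $\gamma\ge1$, and they may cross, touch or merge. We assume independent sub-Gaussian innovations, and a transfer function which is the product of a Lipschitz factor and a piecewise smooth factor bounded away from zero. A penalized least squares estimator then has mean integrated squared error $O(T^{-\tau/(\tau+1)})$, $\tau=\min(\sigma,\gamma)$, and this rate is minimax. The estimator uses bounds on the number of curves and breaks and on the norms involved, but neither $\sigma$ nor $\gamma$. Thus the rate obtained by von Sachs and Schneider for smooth spectra holds without logarithmic factors, and in the presence of jumps along curves of the same smoothness.

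## 1 Introduction

The spectrum of a non-stationary signal often consists of bands whose limits move with time. Doppler broadening is a typical cause. The spectrum is then smooth except along a few curves in the time–frequency plane, which meet whenever bands overlap, open or close.

For Gaussian processes which are locally stationary in the sense of Dahlhaus [5], von Sachs and Schneider [16] studied wavelet thresholding of short-time periodograms. Their main result, Theorem 4.10, bounds the $L_2$-risk by $CT^{-\sigma/(\sigma+1)}(\log T)^2$ if the transfer function has bounded derivatives and the spectrum has Hölder smoothness $\sigma\ge1$. Neumann and von Sachs [13] allowed Sobolev smoothness $m_1$ in time and $m_2$ in frequency, and obtained the exponent $2m_1m_2/(2m_1m_2+m_1+m_2)$ up to a logarithm. A jump across an oblique curve leaves at most one derivative in each direction, even in the sense of measures. For such spectra, bounds of this form stop at $T^{-1/2}$.

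Later work admits breaks in time, but keeps the spectrum continuous in frequency [4], [6], [7]. The equivalence with Gaussian white noise in [3] also concerns smooth spectra. In a related model with several realizations, Romero and Speckbacher [14] recover a binary time–frequency mask up to a boundary layer at the resolution of the spectrogram. In our scaling this layer has width of order $T^{-1/2}$.

We show that smooth edges do not slow down estimation. Under Assumptions (A1)–(A4) below, one estimator has risk

$$O\big(T^{-\sigma/(\sigma+1)}+T^{-\gamma/(\gamma+1)}\big)$$

simultaneously for all degrees of smoothness $\sigma\geq1$ of the pieces and $\gamma\geq 1$ of the edges, and no estimator has a better rate. We need no separation between the edges, no condition on their angles of intersection, and no lower bound on the jumps. Without edges, this removes the factor $(\log T)^2$ from the bound of [16]. With edges, it improves on $T^{-1/2}$ by a power of $T$ whenever $\sigma,\gamma>1$.

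The rate is the one known for edges in noisy images, see Korostelev and Tsybakov [10] and Donoho [8]. Their results do not transfer directly. A moving edge produces interference fringes in the covariances of the process, and Section 5 shows that these have squared size at least of order $T^{-1/2}$ even for a straight edge. We therefore fit the covariance matrix, fringes included. Our main new step, Proposition 4.2, shows that a good fit of this matrix forces a good fit of the spectrum. The selection rule follows the general method of Barron, Birgé and Massart [1]; a Frobenius criterion for covariances was used in [2].

Our estimator is not the thresholding estimator of [16]. It requires a finite but very large search, and we make no claim of computational efficiency. It also uses the two bounds $M$ and $L$ of Section 3, much as the threshold of [16] uses a bound on the spectrum.

Section 2 collects facts about Hölder classes. Section 3 introduces the model and approximates its covariance matrix. Section 4 proves the stability inequality, the main Theorem 4.3 and the lower bound. Section 5 gives two examples.

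## 2 Wavelet bases and Hölder classes

We write $e(x)=\exp(2\pi ix)$ and $\mathbb T=\mathbb R/\mathbb Z$. Integrals in $\lambda$ are over $\mathbb T$ unless indicated otherwise, and $\|\cdot\|_2$ is the norm of $L_2([0,1]\times\mathbb T)$. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius (Hilbert–Schmidt) norm.

For $d=1,2$ take the orthonormal periodized Meyer basis of period 2 in each variable, counting the constant function on scale $0$. Let $\Lambda^\tau(L)$ consist of the functions whose coefficients on scale $j\ge0$ have modulus at most $L2^{-j(\tau+d/2)}$, restricted to $[0,1]$ if $d=1$ and to $\Omega=[0,1]\times[0,\frac12]$ if $d=2$. Up to the value of the radius these are the usual Hölder–Zygmund balls [11]. They decrease as $\tau$ increases.

**Lemma 2.1:** *Let $1\le\tau\le\bar\tau$. The following hold with $C=C(L,\bar\tau)$.*

*(a) For $0<\epsilon\le1$, the set $\Lambda^\tau(L)$ is a union of at most $\exp(C\epsilon^{-d/\tau})$ sets of diameter at most $\epsilon$ in the supremum norm.*

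*(b) On an interval of length $\ell$, a real $L$-Lipschitz function $g\in\Lambda^\tau(L)$ is within $C\ell^\tau$ of a real polynomial of degree at most $\lceil\bar\tau\rceil$ which is $C$-Lipschitz there.*

*(c) Second differences of $F\in\Lambda^\tau(L)$ with step $h\le1$ are bounded by $Ch^{\min(\tau,3/2)}$. If $\tau\ge2$, the first derivatives of $F$ have modulus of continuity $Ch\log(2/h)$.*

**Proof:** The contribution $F_j$ of scale $j$ has derivatives of order $p$ bounded by $C_p2^{j(p-\tau)}$.

(a) Round the coefficients on scales $j\le J$ to a grid of mesh $2^{-J\tau}2^{j-J}2^{-jd/2}$, and drop the others. The uniform error is at most $C2^{-J\tau}$. The logarithm of the number of outcomes is at most $C\sum_{j\le J}2^{jd}(1+J-j)\le C2^{Jd}$. Take the least $J$ giving error at most $\epsilon/2$.

(b) Take the real part of the Taylor polynomial of degree $\lceil\bar\tau\rceil$ of the sum over the scales with $2^j\le1/\ell$. The Taylor remainder and the omitted scales are both $O(\ell^\tau)$. The polynomial has oscillation $O(\ell)$, so Markov's inequality bounds its derivative.

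(c) Sum the bounds $C2^{-j\tau}\min(1,4^jh^2)$, respectively $C2^{-j}\min(1,2^jh)$, over $j$. ■

## 3 Evolutionary spectra with edges

### 3.1 The model

Fix an integer $M\ge0$ and a number $L\ge3$, and let $\sigma,\gamma\ge1$. If $M=0$ we put $\gamma=\sigma$.

**Assumptions:**

**(A1)** The function $A_0:[0,1]\times\mathbb T\to\mathbb C$ is bounded by $L$ and $L$-Lipschitz, with $A_0(u,-\lambda)=\overline{A_0(u,\lambda)}$. On $\Omega$, the function $f_0=|A_0|^2$ belongs to $\Lambda^\sigma(L)$.

**(A2)** The *edges* $g_1,\dots,g_M\in\Lambda^\gamma(L)$ are real and $L$-Lipschitz. The *breaks* $u_1,\dots,u_M$ lie in $[0,1]$. The *label* $\omega(u,\lambda)\in\{0,1\}^{2M}$ of a point of $\Omega$ is the vector of the indicators $1\{\lambda\le g_i(u)\}$ and $1\{u\le u_i\}$.

**(A3)** For each label $\omega$ there is a complex $L$-Lipschitz function $b_\omega\in\Lambda^\sigma(L)$ with $1/L\le|b_\omega|\le L$. We put

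$$B(u,\lambda)=b_{\omega(u,\lambda)}(u,\lambda),\qquad B(u,-\lambda)=\overline{B(u,\lambda)},\qquad 0<\lambda<\tfrac12 .$$

**(A4)** With $A=A_0B$, the observations are

$$X_{t,T}=\int A^o_{t,T}(\lambda)\,e(\lambda t)\,d\xi(\lambda),\qquad t=1,\dots,T,$$

where $A^o_{t,T}(-\lambda)=\overline{A^o_{t,T}(\lambda)}$ and $\sum_t\int|A^o_{t,T}(\lambda)-A(t/T,\lambda)|^2d\lambda\le L$. The innovations $\varepsilon_j=\int e(\lambda j)\,d\xi(\lambda)$ are real and independent, with mean $0$, variance $1$ and $\mathsf E\exp(\varepsilon_j^2/L)\le2$.

**Definition 3.1:** *The class of models satisfying (A1)–(A4) is denoted by $\mathcal P(\sigma,\gamma)$. The evolutionary spectrum of such a model is $f=|A|^2=f_0|B|^2$.*

**Remark 3.2** Take $M=0$, $B=1$ and Gaussian innovations. For $L$ large enough in terms of the constants of [16], we obtain all the processes of Theorem 4.10 there. In general $f$ may vanish through $A_0$, and both the modulus and the phase of $A$ may jump. The ratio of the spectral levels across a jump is bounded by (A3). Edges with vertical tangents are not covered, nor are square-root singularities such as those in the simulations of [16].

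### 3.2 The covariance matrix

Constants in this subsection depend only on $M$ and $L$. Let $\theta=(f_0,(b_\omega),(g_i),(u_i))$ and $f_\theta=f_0|B|^2$. Let $\Theta_\tau$ be the set of all $\theta$ allowed by (A1)–(A3) with $\sigma=\gamma=\tau$. The phase of $A_0$ is not part of $\theta$.

Since the edges are Lipschitz,

$$\int|B(u,\lambda)-B(v,\lambda)|\,d\lambda\le C|u-v|\quad\text{if no break separates }u\text{ and }v. \tag{3.1}$$

If $H$ is Lipschitz on $\mathbb T$ between finitely many points $\lambda_j$, where it jumps by $c_j$, then for integer $k$

$$-2\pi ik\int H(\lambda)e(k\lambda)\,d\lambda=\sum_jc_j\,e(k\lambda_j)+\int\partial H(\lambda)\,e(k\lambda)\,d\lambda . \tag{3.2}$$

Here and below $\partial$ is the almost everywhere derivative in $\lambda$.

For a function $a(u,\lambda)$ define $\mathrm{Op}(a):L_2(\mathbb T)\to\mathbb C^T$ by

$$(\mathrm{Op}(a)\psi)_s=\int a(s/T,\lambda)\,e(s\lambda)\,\psi(\lambda)\,d\lambda .$$

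Then $\|\mathrm{Op}(a)\|_F^2=\sum_s\int|a(s/T,\lambda)|^2d\lambda$. The next lemma is a familiar consequence of Carleson's theorem. It needs no regularity in time.

**Lemma 3.3:** *If each $a(s/T,\cdot)$ has supremum and total variation at most $V$, then $\|\mathrm{Op}(a)\|\le CV$ with an absolute constant $C$.*

**Proof:** Put $\Psi_x(y)=\int_{-1/2}^x\psi(\lambda)e(y\lambda)\,d\lambda$ for $|x|\le\frac12$. The Carleson–Hunt inequality [9, Chapter 6] gives

$$\int_{\mathbb R}\sup_x|\Psi_x(y)|^2dy\le C\int|\psi|^2 .$$

Applied to $2\pi i\lambda\psi(\lambda)$, it gives the same bound for $\Psi_x'(y)$. Since $|\Psi_x(s)|^2\le2\int_s^{s+1}(|\Psi_x|^2+|\Psi_x'|^2)$, we get $\sum_s\sup_x|\Psi_x(s)|^2\le C\int|\psi|^2$. Integration by parts shows that $|(\mathrm{Op}(a)\psi)_s|\le2V\sup_x|\Psi_x(s)|$. ■

Our approximation to the covariance matrix is the real matrix $G_\theta=\mathrm{Op}(f_0B)\,\mathrm{Op}(B)^*$. With $u=s/T$ and $v=t/T$, its entries are

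$$(G_\theta)_{st}=\int f_0(u,\lambda)B(u,\lambda)\overline{B(v,\lambda)}\,e((s-t)\lambda)\,d\lambda .$$

Lemma 3.3 has three consequences, none of which uses regularity of the edges in time. First, $\|G_\theta\|\le C$.

Secondly, suppose that $\theta$ and $\tilde\theta$ have the same integers $\lfloor Tu_i\rfloor$, that their functions $f_0,b_\omega$ differ by at most $\epsilon$, and that their edges differ by at most $\epsilon^2$. At each time $s/T$ the labels then differ on a set of frequencies of measure at most $2M\epsilon^2$. Using $\|PQ\|_F\le\|P\|\,\|Q\|_F$ we obtain

$$\|G_\theta-G_{\tilde\theta}\|_F^2+\sum_s\int|f_\theta-f_{\tilde\theta}|^2(s/T,\lambda)\,d\lambda\le CT\epsilon^2 . \tag{3.3}$$

Thirdly, let $a,b\in\{A,B,f_0B\}$. Then

$$\sum_{s,t}\Big|\int\partial\big[a(u,\lambda)\overline{b(v,\lambda)}\big]e((s-t)\lambda)\,d\lambda\Big|^2=\|\mathrm{Op}(\partial a)\mathrm{Op}(b)^*+\mathrm{Op}(a)\mathrm{Op}(\partial b)^*\|_F^2\le CT. \tag{3.4}$$

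**Lemma 3.4:** *Under (A1)–(A4), the covariance matrix $\Gamma$ of $X=(X_{1,T},\dots,X_{T,T})^\top$ satisfies $\|\Gamma\|\le C$ and $\|\Gamma-G_\theta\|_F\le C$.*

**Proof:** By (A4) and Lemma 3.3, $\|\Gamma\|\le C$ and $\|\Gamma-\mathrm{Op}(A)\mathrm{Op}(A)^*\|_F\le C$. With $k=s-t$, the entries of $\mathrm{Op}(A)\mathrm{Op}(A)^*-G_\theta$ are

$$\int A(u,\lambda)\,\overline{\{A_0(v,\lambda)-A_0(u,\lambda)\}}\;\overline{B(v,\lambda)}\,e(k\lambda)\,d\lambda .$$

The integrand is $O(|k|/T)$ and has a bounded number of jumps.

For $|k|>\sqrt T$ we apply (3.2). The jumps contribute $O(1/T)$ to each entry. By (3.4), the derivative terms contribute at most $CT/T$ to the sum of squares.

Now let $|k|\le\sqrt T$. At most $2MT$ such pairs $(s,t)$ are separated by a break, and each has squared entry $O(1/T)$. For the other pairs, (3.1) allows us to replace $B(v,\lambda)$ by $B(u,\lambda)$ with error $O(k^2/T^2)=O(1/T)$. What remains is $\int_u^v a_k(w)\,dw$, where for fixed $s$ and $w$ the $a_k(w)$ are the Fourier coefficients of the bounded function

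$$\lambda\mapsto A(u,\lambda)\,\overline{B(u,\lambda)}\;\overline{\tfrac{d}{dw}A_0(w,\lambda)} .$$

By the inequalities of Cauchy–Schwarz and Bessel,

$$\sum_{|k|\le\sqrt T}\Big|\int_u^va_k(w)\,dw\Big|^2\le T^{-1/2}\int_{|w-u|\le T^{-1/2}}\sum_k|a_k(w)|^2dw\le C/T .$$

Summation over $s$ finishes the proof. ■

## 4 Penalized estimates of the evolutionary spectrum

### 4.1 An inequality for sums of chirps

By (3.2), a row of $G_\theta$ at large lags is essentially a sum of chirps divided by the lag. Nearby edges give chirps which can almost cancel, so the individual coefficients cannot be recovered stably. The sum of the coefficients over a separated group can. For linear phases, estimates of this type go back to Turán, see Nazarov [12]. The device of dividing by one exponential and differentiating is classical.

For a polynomial let $|P|_\infty=\sup_{[0,4]}|P|$. We use two forms of van der Corput's lemma.

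(V1) If $\varphi$ is real, $\varphi'$ is monotone and $|\varphi'|\le1-\eta$ on $[a,b]$, then $\sum_{a<k\le b}e(\varphi(k))=\int_a^be(\varphi)+O_\eta(1)$ [18, Lemma 4.8].

(V2) If $P$ is a real polynomial of degree at most $d$ with $P(0)=0$, then $|\int_a^be(P)|\le C_d|P|_\infty^{-1/d}$ for all $[a,b]\subset[0,4]$ [17, Proposition 2.1].

**Lemma 4.1:** *Given integers $R,d\geq1$ and $\eta\in(0,1)$, there are $C$ and $N_0$ with the following property. Let $N\ge N_0$, and let $J\subset[0,4]$ be an interval of length at least $\eta$. Let $P_j$ be at most $R$ real polynomials of degree at most $d$, with $P_j(0)=0$ and $|P_i'-P_j'|\le(1-\eta)N$ on $J$. Let $S$ be a set of indices such that $|P_i-P_j|_\infty\ge\eta$ for $i\in S$, $j\notin S$. Then for all complex $c_j$,*

$$\Big|\sum_{j\in S}c_j\Big|^2\le\frac CN\sum_{k\in\mathbb Z:\ k/N\in J}\Big|\sum_jc_j\,e(P_j(k/N))\Big|^2 .$$

**Proof:** a) Consider a sequence $F_\nu=\sum_{j=1}^Rp_{j\nu}\,e(P_{j\nu})$, where the $p_{j\nu}$ and $P_{j\nu}$ are polynomials of bounded degree and $P_{j\nu}\to0$. We claim that along a subsequence

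$$F_\nu=\mu_\nu\,(p+o(1))\quad\text{locally uniformly on }\mathbb C, \tag{4.1}$$

with numbers $\mu_\nu\ge0$ and a polynomial $p\ne0$.

For $R=0$ take $\mu_\nu=0$. For $R\ge1$ choose $l>\deg p_{1\nu}$. The $l$-th derivative of $e(-P_{1\nu})F_\nu$ is a sum of the same kind with $R-1$ terms, so by induction it has the form (4.1). Integrating $l$ times from $0$ gives

$$e(-P_{1\nu})F_\nu=r_\nu+\mu_\nu(\tilde p+o(1)),$$

where $\deg r_\nu<l$, and $\tilde p\neq0$ contains only powers of degree at least $l$. If $|r_\nu|_\infty+\mu_\nu$ vanishes infinitely often, the claim is trivial. Otherwise divide by this number and pass to a convergent subsequence. The limit is a non-zero polynomial. As $e(P_{1\nu})\to1$, the claim follows.

The same operation shows that exponentials of polynomials with non-constant differences are linearly independent over the polynomials. Indeed it removes one term and keeps the other coefficients non-zero, because $q'+2\pi iP'q\ne0$ whenever $q\ne0$ and $P'\ne0$.

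b) Suppose the lemma is false. Then there is a sequence of data with $N\to\infty$ and $\sum_{j\in S}c_j=1$ for which $N^{-1}\sum_k|\cdots|^2\to0$. We pass to subsequences freely. Thus the index set and $S$ are fixed, $J$ may be replaced by a fixed compact interval of length $\eta/2$, and each difference $P_i-P_j$ either converges or tends to infinity in norm.

Put $i$ and $j$ in the same *group* if $P_i-P_j\to0$. The set $S$ is a union of groups. For each group $a$ choose one of its polynomials, $Q_a$, and apply (4.1) to

$$F_a=\sum_{j\in a}c_j\,e(P_j-Q_a).$$

Let $\mu$ be the largest of the resulting factors. Since $\sum_{a\subset S}F_a(0)=1$, the number $\mu$ stays away from zero. Along a subsequence $F_a/\mu\to q_a$, where the $q_a$ are polynomials, not all zero. Hence the mean square of $\sum_aq_a\,e(Q_a)$ over the points $k/N\in J$ tends to zero.

Next put two groups in the same *class* if $Q_a-Q_{a'}$ converges. For each class $\alpha$ choose a representative $Q_\alpha$, and let

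$$\Psi_\alpha=\sum_{a\in\alpha}q_a\,e\big(\lim(Q_a-Q_\alpha)\big).$$

The mean square of $\sum_\alpha\Psi_\alpha\,e(Q_\alpha)$ also tends to zero.

For $\alpha\ne\alpha'$ we have $|Q_\alpha-Q_{\alpha'}|_\infty\to\infty$. Split $J$ into at most $d$ intervals on which $(Q_\alpha-Q_{\alpha'})'$ is monotone. By (V1) and (V2), $N^{-1}\sum_k e((Q_\alpha-Q_{\alpha'})(k/N))\to0$, uniformly over subintervals of $J$. Summation by parts against the fixed smooth function $\Psi_\alpha\overline{\Psi_{\alpha'}}$ shows that the cross terms of the mean square vanish in the limit.

Therefore $\sum_\alpha\int_J|\Psi_\alpha|^2=0$, and each entire function $\Psi_\alpha$ is zero. Within a class the limiting phases are distinct and vanish at $0$, so their differences are non-constant. By a), all $q_a$ are zero. This is a contradiction. ■

### 4.2 From the covariance matrix to the spectrum

**Proposition 4.2:** *Let $1\le\tau\le\bar\tau$ and $\theta,\tilde\theta\in\Theta_\tau$. Then, with $C=C(M,L,\bar\tau)$,*

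$$T\,\|f_\theta-f_{\tilde\theta}\|_2^2\le C\,\|G_\theta-G_{\tilde\theta}\|_F^2+C\,T^{1/(\tau+1)} .$$

Small lags determine the spectrum away from the edges. A strip of width $1/N$ next to an edge is seen at lags of order $N$, but over such a lag the strip may have moved by much more than its width. We shall therefore recover products of $B$ at two different times, and then combine three times to isolate $|B|^2$.

**Proof:** Put $m=T^{1/(\tau+1)}$. As the spectra are bounded, we may assume that $T$, and hence $m$, is large in terms of $M,L,\bar\tau$.

**a) Reduction to polynomial edges.** Let

$$\phi_s(\lambda)=(f_\theta-f_{\tilde\theta})(s/T,\lambda),\qquad \Phi_s=\int\phi_s^2,\qquad D=G_\theta-G_{\tilde\theta}.$$

By (3.1), and because at most $2M$ sampling intervals contain a break, $T\|f_\theta-f_{\tilde\theta}\|_2^2\le2\sum_s\Phi_s+C$. So it suffices to prove

$$\sum_s\Phi_s\le C\|D\|_F^2+Cm. \tag{4.2}$$

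Divide $\{1,\dots,T\}$ into at most $Cm$ blocks of at most $T/m$ consecutive times, such that no break of either parameter separates two times of a block. On the interval spanned by each block, replace all edges by the polynomials of Lemma 2.1(b). They move by at most $Cm^{-\tau}=Cm/T$. By (3.3), it suffices to prove (4.2) after this replacement. We keep the same notation. Inequality (3.1) still holds within each block.

With $u=s/T$ and $v=t/T$ put

$$H_{st}(\lambda)=f_0(u,\lambda)B(u,\lambda)\overline{B(v,\lambda)}-\tilde f_0(u,\lambda)\tilde B(u,\lambda)\overline{\tilde B(v,\lambda)} .$$

Then $D_{st}=\int H_{st}(\lambda)e((s-t)\lambda)\,d\lambda$. Let $Z_{st}$ be the same integral with $\partial H_{st}$ in place of $H_{st}$. We have

$$\sum_{|s-t|\ge T^{1/3}}\frac{|Z_{st}|^2}{(s-t)^2}\le Cm. \tag{4.3}$$

For $\tau\le2$ this follows from (3.4), since $T^{1/3}\le m$. For $\tau>2$, Lemma 2.1(c) and the bounded number of jumps give $\int|\partial H_{st}(\lambda+h)-\partial H_{st}(\lambda)|\,d\lambda\le Ch\log(2/h)$. Taking $h=1/(2|s-t|)$ yields $|Z_{st}|\le C\log T/|s-t|$. The sum in (4.3) is then $O(\log^2T)$.

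In b) and c) we fix a block $I$ of $n$ times and an integer $N$ with $T^{1/3}\le N\le n/13$. Note that $N/T\le1/m$ is small. Let $\mathcal E(v)\subset\mathbb T$ consist of $0$, $\frac12$ and the points $\pm g_i(v)$, $\pm\tilde g_i(v)$. These are at most $R=4M+2$ points, which move polynomially and with bounded speed. For $s\in I$ define

$$w_{s,N}=\sum_{t\in I,\ N\le|t-s|\le4N}\Big(|D_{st}|^2+\frac{|Z_{st}|^2}{(s-t)^2}\Big),\qquad y_{s,N}=w_{s,N}+\frac1T+\frac{\sqrt T}{N^{3/2}}\,\Phi_s .$$

**b) Two times.** Suppose that $s$ and $s+4N$ belong to $I$. We show that all but at most $N/4$ of the times $t\in[s+N,s+4N]$ are *good for $s$*, in the sense that

$$|H_{st}(\lambda)|^2\le CN\,y_{s,N}\quad\text{whenever}\quad \mathrm{dist}\big(\lambda,\mathcal E(u)\cup\mathcal E(v)\big)\ge\frac1{8RN}. \tag{4.4}$$

The same argument applies backwards in time.

Add integers to the polynomials defining $\mathcal E$ so that their values at $u$ lie in an interval of length $1-1/R$. Let $\lambda_j(v)$ list, without repetition, these polynomials and the constant polynomials given by their values at $u$. There are at most $2R$ of them, and they contain all discontinuities of $H_{st}$. For $u\le v\le u+4N/T$ their values lie in an interval of length $1-1/(2R)$. Put

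$$P_j(x)=-Nx\,\lambda_j(u+Nx/T),\qquad 0\le x\le4 .$$

These polynomials have bounded degree and vanish at $0$. Moreover

$$|P_i'-P_j'|\le N\Big(1-\frac1{2R}+\frac{CN}T\Big)\le N\Big(1-\frac1{3R}\Big).$$

Two of the values $\lambda_j(u+Nx/T)$ coincide only for a bounded number of $x$. Removing these points cuts $(1,4)$ into a bounded number of open intervals. Choose a constant $\eta\le1/(8R)$ so small that, for all but $N/4$ of the times $t$, the point $(t-s)/N$ lies in such an interval $J$ of length at least $\eta$. We show that these $t$ are good.

On $J$ the order of the $\lambda_j$ is fixed. Between two neighbours, $H_{st}$ is therefore given by a fixed formula, which is Lipschitz in $(v,\lambda)$. So the jump $c_j(v)$ at $\lambda_j(v)$ varies by $O(N/T)$ over $J$. Fix $t$ with $(t-s)/N\in J$, and write $c_j=c_j(t/T)$. For all $k/N\in J$, formula (3.2) gives

$$\Big|\sum_jc_j\,e(P_j(k/N))\Big|\le2\pi k\,|D_{s,s+k}|+|Z_{s,s+k}|+CN/T .$$

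Let $\lambda$ and $\lambda'$ both satisfy the distance condition in (4.4). Let $S$ index the points $\lambda_j(v)$ on the shorter arc between them. For $i\in S$ and $j\notin S$ we have $|\lambda_i(v)-\lambda_j(v)|\ge1/(4RN)$. Hence $|P_i-P_j|\ge\eta$ at $x=(t-s)/N$. Lemma 4.1 now gives

$$\Big|\sum_{j\in S}c_j\Big|^2\le CNw_{s,N}+C(N/T)^2 .$$

Since $\partial H_{st}$ is bounded, it follows that

$$|H_{st}(\lambda)-H_{st}(\lambda')|^2\le C\big\{Nw_{s,N}+(N/T)^2+\mathrm{dist}(\lambda,\lambda')^2\big\}. \tag{4.5}$$

It remains to choose $\lambda'$. Put $\rho=\sqrt{N/T}$, so that $\rho\ge1/N$. The points of $[\lambda,\lambda+(4R+1)\rho]$ at distance at least $2\rho$ from $\mathcal E(u)$ have measure at least $\rho$. One of them, $\lambda'$, satisfies $\phi_s(\lambda')^2\le\Phi_s/\rho$. Between $u$ and $v$ the edges move by at most $C\rho^2\le\rho$. Thus $\lambda'$ is admissible in (4.5), and no edge passes it, so that $H_{st}(\lambda')=\phi_s(\lambda')+O(N/T)$. We conclude that

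$$|H_{st}(\lambda)|^2\le C\{Nw_{s,N}+\rho^2+\Phi_s/\rho\}=CNy_{s,N}.$$

**c) Three times.** Let $s\in I$, and let $V$ be an open arc which avoids $\mathcal E(u)$ and has length between $1/N$ and $2/N$. We show that

$$\int_V\phi_s^2\le C\,(y_{s,N}+\bar y_{s,N}),\qquad\text{where}\quad \bar y_{s,N}=\frac1N\sum_{t\in I,\ |t-s|\le2N}y_{t,N}. \tag{4.6}$$

As $N\le n/13$, one of $s\pm6N$ lies in $I$, say $s+6N$. Choose $t\in[s+N,s+2N]$ which is good for $s$ and has $y_{t,N}\le2\bar y_{s,N}$. Then choose $t'\in[s+3N,s+4N]$ which is good for both $s$ and $t$. Both choices are possible by b).

The points within $1/(8RN)$ of the sets $\mathcal E$ at these three times have measure at most $3/(4N)$. Hence there is $\lambda\in V$ at which (4.4) applies to $H_{st}$, $H_{st'}$ and $H_{tt'}$. Write $\beta_t=|B(t/T,\lambda)|$ and

$$p=(p_1,p_2,p_3)=f_0(u,\lambda)\,(\beta_s\beta_t,\ \beta_s\beta_{t'},\ \beta_t\beta_{t'}).$$

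Define $\tilde p$ from $\tilde\theta$ in the same way. Since $f_0$ and $\tilde f_0$ are Lipschitz in time,

$$|p-\tilde p|\le|H_{st}(\lambda)|+|H_{st'}(\lambda)|+|H_{tt'}(\lambda)|+CN/T .$$

By (A3), both vectors lie in the convex cone $\{p\ge0:\ p_i\le L^2p_j\text{ for all }i,j\}$. On this cone the function $p_1p_2/p_3$, with value $0$ at the origin, is Lipschitz, because its partial derivatives are bounded by $L^4$. Its values at $p$ and $\tilde p$ are $f_\theta(u,\lambda)$ and $f_{\tilde\theta}(u,\lambda)$. Therefore

$$\phi_s(\lambda)^2\le CN(y_{s,N}+\bar y_{s,N}).$$

Finally $\phi_s$ is Lipschitz on $V$, so $\int_V\phi_s^2\le CN^{-1}\phi_s(\lambda)^2+CN^{-3}$. As $N^{-3}\le1/T\le y_{s,N}$, this proves (4.6).

**d) Summation.** Let $h=\delta T^{-1/3}$, where $\delta\le\frac12$ will be chosen at the end. The constants $C$ do not depend on $\delta$. Fix $s\in I$, and let $\hat\phi_s(k)$ be the Fourier coefficients of the even function $\phi_s$.

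If $|k|\le(n-1)/2$, one of $t=s\pm k$ lies in $I$, and (3.1) gives $|\hat\phi_s(k)-D_{st}|\le C|k|/T$. For the other $k$ we use $|\hat\phi_s(k)|\le C/|k|$, which follows from (3.2). Thus

$$\sum_{|k|\le1/h}|\hat\phi_s(k)|^2\le C\sum_{t\in I}|D_{st}|^2+\frac Cn+\frac{C}{\delta^3T}. \tag{4.7}$$

For $|k|>1/h$, the average of $\sin^4(\pi kx)$ over $0\le x\le h$ is bounded below. Parseval's identity gives

$$\sum_{|k|>1/h}|\hat\phi_s(k)|^2\le C\sup_{0<x\le h}\int|\phi_s(\lambda+x)-2\phi_s(\lambda)+\phi_s(\lambda-x)|^2d\lambda .$$

At distance more than $h$ from $\mathcal E(u)$, Lemma 2.1(c) and the product rule for differences bound the integrand by $Ch^{\min(2\tau,3)}\le Cm/T$. The rest of the integral is at most $C\int_U\phi_s^2$, where $U$ is the $2h$-neighbourhood of $\mathcal E(u)$.

Up to finitely many points, $U$ is covered by at most $2R$ open arcs $V$ which avoid $\mathcal E(u)$ and have length at most $2h$. For each arc take the power of two $N$ with $1/N\le|V|<2/N$. Then $N\ge1/(2h)\ge T^{1/3}$. If $N>n/13$, then $\int_V\phi_s^2\le C/n$. Otherwise (4.6) applies. Together with (4.7),

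$$\Phi_s\le C\sum_{t\in I}|D_{st}|^2+\frac Cn+\frac{Cm}{\delta^3T}+C\sum_N(y_{s,N}+\bar y_{s,N}),$$

where $N$ runs through the powers of two in $[1/(2h),n/13]$.

We sum over $s\in I$ and then over the at most $Cm$ blocks. We have $\sum_{s\in I}\bar y_{s,N}\le5\sum_{s\in I}y_{s,N}$. Each lag belongs to $[N,4N]$ for at most three values of $N$. Also $\sum_N\sqrt T\,N^{-3/2}\le C\delta^{3/2}$. With (4.3) we obtain

$$\sum_s\Phi_s\le C\|D\|_F^2+C\delta^{-3}m+C\log T+C\delta^{3/2}\sum_s\Phi_s .$$

Choose $\delta$ so that the last coefficient is at most $\frac12$. Since $\log T\le Cm$, this gives (4.2). ■

### 4.3 The resulting estimator

Let $T\ge4$. For the integers $i\ge0$ with $m_i:=2^{-i}\sqrt T\ge2$, define $\tau_i\ge1$ by $m_i=T^{1/(\tau_i+1)}$. Let $\mathcal N_i$ be a smallest subset of $\Theta_{\tau_i}$ such that each $\theta\in\Theta_{\tau_i}$ has a $\vartheta\in\mathcal N_i$ with $\|G_\theta-G_\vartheta\|_F^2\le m_i$. This set is finite, because the matrices $G_\theta$ form a bounded set. Put $x_i=\log|\mathcal N_i|+m_i$.

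Let $(\hat\imath,\hat\theta)$ minimize

$$\|XX^\top-G_\vartheta\|_F^2+\kappa\,x_i\qquad\text{over all }i\text{ and }\vartheta\in\mathcal N_i, \tag{4.8}$$

with ties broken in a fixed order. Our estimate of the spectrum is $\hat f_T=f_{\hat\theta}$.

**Theorem 4.3:** *There is $\kappa_0=\kappa_0(M,L)$ such that the following holds for every $\kappa\ge\kappa_0$. Let $\sigma,\gamma\ge1$ and $\tau=\min(\sigma,\gamma)$. Then*

$$\sup_{\mathcal P(\sigma,\gamma)}\mathsf E\,\|\hat f_T-f\|_2^2\le C\,T^{-\tau/(\tau+1)},$$

*where $C=C(M,L,\tau,\kappa)$. Moreover, for every model in $\mathcal P(\sigma,\gamma)$ and every $z>0$,*

$$\mathsf P\Big\{\|\hat f_T-f\|_2^2>C\big(T^{-\tau/(\tau+1)}+z/T\big)\Big\}\le2\exp(-z).$$

**Proof:** The first assertion follows from the second by integration. The true parameter $\theta$ lies in $\Theta_\tau$. Put $m=T^{1/(\tau+1)}$. As the loss is bounded, we may assume $m\ge2$.

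a) Choose $i$ with $m\le m_i<2m$. Then $\tau_i\le\tau$ and $\theta\in\Theta_{\tau_i}$. By Lemma 3.4 there is $\theta_*\in\mathcal N_i$ with $\|G_{\theta_*}-\Gamma\|_F^2\le Cm$.

To bound $|\mathcal N_i|$, take $\epsilon^2=c\,m_i/T=c\,m_i^{-\tau_i}$ in (3.3), with a small constant $c$. Apply Lemma 2.1(a) with accuracy $\epsilon$ to the bivariate functions $f_0,b_\omega$, and with accuracy $\epsilon^2$ to the edges. Each needs at most $\exp(C\epsilon^{-2/\tau_i})\le\exp(Cm_i)$ sets. The integers $\lfloor Tu_1\rfloor,\dots,\lfloor Tu_M\rfloor$ take at most $(T+1)^M$ values. One parameter from each non-empty cell of the resulting cover gives an admissible net. Hence $x_i\le Cm$.

b) We use the Hanson–Wright inequality [15]. For a finite vector $\varepsilon$ of innovations as in (A4) and a real matrix $W$, it states that

$$|\varepsilon^\top W\varepsilon-\operatorname{tr}W|\le C_L\big(\|W\|_F\sqrt x+\|W\|\,x\big)$$

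with probability at least $1-2\exp(-x)$. We have $X=Y\varepsilon$ for a real $T\times\infty$ matrix $Y$ with $YY^\top=\Gamma$. Let $D$ be the difference of two candidate matrices in (4.8). Apply the inequality to $W=Y^\top DY$, first keeping finitely many columns of $Y$ and then passing to the limit. As $\|\Gamma\|$ and $\|D\|$ are bounded, there is $K=K(M,L)$ with

$$\mathsf P\big\{|\langle XX^\top-\Gamma,D\rangle_F|>K(\|D\|_F\sqrt x+x)\big\}\le2\exp(-x).$$

We use this for $D=G_\vartheta-G_{\theta_*}$ and $x=x_l+z$, for all $l$ and all $\vartheta\in\mathcal N_l$. Since $\sum_l|\mathcal N_l|\exp(-x_l)=\sum_l\exp(-m_l)\le1$, all these bounds hold together with probability at least $1-2\exp(-z)$.

Put $\kappa_0=8K^2+4K$. On that event the definition of $\hat\theta$ gives

$$\begin{aligned}\|G_{\hat\theta}-\Gamma\|_F^2+\kappa x_{\hat\imath}&\le\|G_{\theta_*}-\Gamma\|_F^2+\kappa x_i+2\langle XX^\top-\Gamma,\,G_{\hat\theta}-G_{\theta_*}\rangle_F\\&\le\|G_{\theta_*}-\Gamma\|_F^2+\kappa x_i+\tfrac14\|G_{\hat\theta}-G_{\theta_*}\|_F^2+\tfrac\kappa2(x_{\hat\imath}+z).\end{aligned}$$

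The third term is at most $\frac12\|G_{\hat\theta}-\Gamma\|_F^2+\frac12\|G_{\theta_*}-\Gamma\|_F^2$. Rearranging and using a),

$$\|G_{\hat\theta}-\Gamma\|_F^2+\kappa x_{\hat\imath}\le3\|G_{\theta_*}-\Gamma\|_F^2+2\kappa x_i+\kappa z\le C(m+z). \tag{4.9}$$

c) Both $\theta$ and $\hat\theta$ lie in $\Theta_{\tau'}$, where $\tau'=\min(\tau,\tau_{\hat\imath})\in[1,\tau]$. Also $T^{1/(\tau'+1)}\le m+x_{\hat\imath}$. Proposition 4.2 with $\bar\tau=\tau$, Lemma 3.4 and (4.9) yield

$$T\|\hat f_T-f\|_2^2\le C\big(\|G_{\hat\theta}-\Gamma\|_F^2+m+x_{\hat\imath}\big)\le C(m+z).\qquad■$$

### 4.4 Optimality of the rate

**Theorem 4.4:** *Let $\sigma,\gamma\ge1$ and $\tau=\min(\sigma,\gamma)$, where $\gamma=\sigma$ if $M=0$. There is $c>0$, independent of $T$, such that every estimator $\check f_T$ satisfies*

$$\sup_{\mathcal P(\sigma,\gamma)}\mathsf E\,\|\check f_T-f\|_2^2\ge c\,T^{-\tau/(\tau+1)} .$$

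*This holds already for Gaussian processes with $A^o_{t,T}=A(t/T,\cdot)$.*

**Proof:** We use the usual hypercubes for smooth functions and for boundaries [10], [19]. Let $\psi\neq 0$ be smooth and supported in $(0,1)$, with $0\le\psi\le1$. Let $\eta>0$ be a small constant, and let $\zeta$ range over arrays of zeros and ones.

If $\tau=\sigma$, take $q=\lceil T^{1/(2\sigma+2)}\rceil$, $B=1$ and, for $|\lambda|\le\frac12$,

$$A_0(u,\lambda)=1+\eta q^{-\sigma}\sum_{i,j=0}^{q-1}\zeta_{ij}\,\psi(qu-i)\,\psi(2q|\lambda|-j).$$

If $\tau=\gamma<\sigma$, so that $M\ge1$, take $q=\lceil T^{1/(\gamma+1)}\rceil$, $A_0=1$ and

$$B(u,\lambda)=1+\eta\,1\{|\lambda|\le g(u)\},\qquad g(u)=\tfrac14+\eta q^{-\gamma}\sum_{i=0}^{q-1}\zeta_i\,\psi(qu-i).$$

For small $\eta$ these models satisfy (A1)–(A4).

In both cases $\zeta$ has at least $T^{1/(\tau+1)}$ coordinates, which act on disjoint regions. Changing one coordinate changes $f$ by at least $c\eta^3/T$ in squared $L_2$-norm. It changes $\mathrm{Op}(A)$ by at most $C\eta^2$ in squared Frobenius norm, since only $T/q+1$ rows can be affected.

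The function $A-1$ has supremum and variation in $\lambda$ at most $C\eta$, and $\mathrm{Op}(1)\mathrm{Op}(1)^*$ is the identity. By Lemma 3.3, all covariance matrices therefore have eigenvalues in $[\frac14,\frac94]$ if $\eta$ is small. The Kullback–Leibler divergence between neighbouring models, with covariance matrices $\Gamma$ and $\Gamma'$, is then at most $C\|\Gamma-\Gamma'\|_F^2\le C\eta^2\le1$. By Assouad's lemma [19, Theorem 2.12], the maximal risk is at least a constant times the number of coordinates times $\eta^3/T$. ■

## 5 Examples

### 5.1 A Doppler band which opens and closes

In the spirit of the radio example of [16], consider a flat band around a carrier frequency $\lambda_c$, above a noise floor:

$$f(u,\lambda)=R_0+R_1\,1\{\lambda_c-v(u)<|\lambda|\le\lambda_c+v(u)\},\qquad A=\sqrt f .$$

Here $R_0,R_1>0$, and $v\ge0$ is proportional to the speed of the receiver. The two edges merge whenever the receiver stops, and they do so tangentially if $v$ is differentiable. If $v$ is Lipschitz and has Hölder smoothness $\gamma\geq1$, Theorem 4.3 applies with $M=2$ and $L$ large enough. It gives the rate $T^{-\gamma/(\gamma+1)}$, for instance $T^{-2/3}$ for $\gamma=2$. Several overlapping bands only require a larger $M$.

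### 5.2 The size of the fringes

Let $A^o_{t,T}=A(t/T,\cdot)$, where $A=1+1\{|\lambda|\le g(u)\}$ and $g(u)=\frac18+\frac u4$. For $k=t-s>0$ and $\bar u=(s+t)/(2T)$, direct integration gives

$$\Gamma_{st}=\frac1{\pi k}\,\mathrm{Im}\Big\{e(kg(\bar u))\Big[2e\Big(-\frac{k^2}{8T}\Big)+e\Big(\frac{k^2}{8T}\Big)\Big]\Big\}.$$

The $k$-th Fourier coefficient $c(\bar u,k)$ of $f(\bar u,\cdot)$ is the same expression with the square bracket replaced by $3$.

For $2T\le k^2\le4T$ the bracket has non-positive real part, so it differs from $3$ by at least $3$. As $s$ varies, the phase $kg(\bar u)$ advances in equal steps of order $T^{-1/2}$. For large $T$, the mean of $|\Gamma_{st}-c(\bar u,k)|^2$ over $s$ is therefore at least $c/k^2$. Summing over these lags,

$$\frac1T\sum_{s<t}|\Gamma_{st}-c(\bar u,t-s)|^2\ge c\,T^{-1/2}.$$

The covariances are the Fourier coefficients of the Wigner–Ville spectrum. So for $\tau>1$, the estimator $\hat f_T$ approaches the evolutionary spectrum faster than the exact Wigner–Ville coefficients of this process approach those of $f$.
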